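# CAUSAL INFERENCE WITHOUT PROXIES UNDER A PERSISTENT EXOGENOUS CONFOUNDER: A SHARP IDENTIFICATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proximal causal inference removes time-varying unmeasured confounding when the covariates can be sorted into valid proxies that satisfy completeness conditions. We show that persistence of the confounder can replace proxies altogether. Our setting is time-homogeneous. The confounder is an exogenous Markov chain of arbitrary dimension that keeps its value with probability at least $q$ per step. Given the confounder, the observations are first-order Markov on a compact space, with a positive, bounded, continuous density that the previous observation changes by a factor of at most $\Gamma$. For given bounds $(q,\Gamma)$, the law of the infinite observed sequence identifies the effect of every treatment sequence if $q/(1-q)>\Gamma$. The threshold is sharp: if $q/(1-q)<\Gamma$, two such models can have the same observed law and effects of opposite sign. Above the threshold, for stationary finite-valued data with transition probabilities bounded below, $n$ trajectories of length $T$ give error $O(e^{-cT}+(nT)^{-c}+n^{-1/2})$ for some $c>0$, uniformly in the length of the intervention and the dimension of the confounder.

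## 1 INTRODUCTION

An unmeasured variable that changes over time can confound every treatment decision along a trajectory. Proximal causal inference (PCI) addresses this with two families of proxies (Miao et al., 2018; Ying et al., 2023). Neural-PCI (Anonymous, 2026), our starting point, seeks to make that strategy usable at long horizons. It names as its first limitation the analyst's need to assign proxy roles and to assume completeness. Completeness asks the proxies to be at least as rich as a confounder that nobody has seen.

The alternatives have restrictions of their own. Sequential deconfounding with a single treatment assumes a time-invariant confounder (Hatt & Feuerriegel, 2024). Standard identification theorems for latent Markov models require finitely many hidden states (Alexandrovich et al., 2016) or completeness conditions (Hu & Shum, 2012).

The simulation design of Neural-PCI suggests another source of information. Its confounder is Markov, persistent, and unaffected by treatment, and the same mechanism operates at every step. We ask whether structure of this kind can identify causal effects with no proxies at all. The obstacle is that the observed system has a memory too: treatments continue, and outcomes influence later decisions. Serial dependence may come from either source. This is the classical problem of separating heterogeneity from state dependence (Heckman, 1981).

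We answer the question for confounders that move by jumps. Let $q$ be a lower bound on the probability that the confounder stays put for one step. Let $\Gamma$ be an upper bound on the likelihood ratio that the previous observation induces on the current one, given the confounder. The decisive condition is

$$\frac{q}{1-q}>\Gamma. \tag{1}$$

When (1) holds, the confounding bias can be removed exactly. The switching rate need not tend to zero. If the observed system has no memory, the confounder may jump at 49% of the steps. It may also be infinite-dimensional while the data consist of one binary treatment and one binary outcome.

**Contributions.** Under the exogeneity, time-homogeneity, and positivity assumptions of Section 2, we prove the following.

- (i) Under (1), the law of the infinite observed sequence identifies the law of the whole process of hidden transition mechanisms, and hence the effect of every treatment sequence (Theorem C.1). For finite-valued data with probabilities bounded below, any finite memory length is allowed if $q$ exceeds a constant below one (Theorem C.2).
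- (ii) When the inequality in (1) is strictly reversed, even the sign of an effect can be unidentified (Theorem D.1). Exogeneity cannot be dropped for any $q<1$ (Proposition D.2).
- (iii) Under (1), for stationary finite-valued data with probabilities bounded below, error $\varepsilon$ is attained with $\mathrm{poly}(1/\varepsilon)$ trajectories of length $O(\log(1/\varepsilon))$, whatever the horizon of the intervention (Theorem E.1). This length is optimal up to a constant factor (Proposition E.4).

Section 2 gives the model, Section 3 the construction, and Section 4 the guarantees. Section 5 concludes. The paper is theoretical and reports no experiments.

## 2 PERSISTENT CONFOUNDING AND THE IDENTIFICATION BARRIER

### 2.1 Model and Target

At step $t$ we observe $O_t=(X_t,A_t,Y_t)$: covariates, a treatment, and an outcome in $[0,1]$, generated in that order. The observation space $\mathcal O$ is compact, and its coordinates may be discrete or continuous. The confounder $U_t$ is never observed. Bars denote histories. The initial pair $(U_1,O_0)$ has an arbitrary law, and for $t\ge1$,

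$$O_t\mid \bar U_t,\bar O_{t-1}\ \sim\ k(\,\cdot\mid O_{t-1},U_t),\qquad U_{t+1}\mid \bar U_t,\bar O_t\ \sim\ P(U_t,\cdot). \tag{2}$$

The density $k$ is positive, bounded, and continuous in the observations. The density, the kernel $P$, and the state space of $U$ are all unknown. The analyst knows only the two bounds

$$P(u,\{u\})\ge q,\qquad k(o\mid o',u)\le\Gamma\,k(o\mid o'',u). \tag{3}$$

The confounder may act on every observed coordinate, and each coordinate may act on every coordinate of the next step. The model therefore allows treatment-confounder feedback and designates no negative control. Since the state space is free, $U_t$ can also carry arbitrary time-invariant heterogeneity.

Let $\pi(a\mid x,o',u)$ be the treatment density implied by $k$. For a treatment sequence $\bar a=(a_1,\dots,a_H)$, the target is

$$\theta_H(\bar a)=\mathbb E[Y_H^{\bar a}]=\mathbb E\int y_H\prod_{t=1}^H\frac{k(o_t\mid o_{t-1},U_t)}{\pi(a_t\mid x_t,o_{t-1},U_t)}\,dx_t\,dy_t, \tag{4}$$

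where $o_0=O_0$ and $o_t=(x_t,a_t,y_t)$. The intervention horizon $H$ need not equal the observed length $T$.

We call the random function $k_t=k(\cdot\mid\cdot,U_t)$ the *mechanism* at time $t$. Eq. (4) depends only on the law of $(O_0,k_1,\dots,k_H)$, so this law is what we identify.

### 2.2 The Identification Barrier

If $U$ never moved, a long trajectory would reveal its mechanism through transition frequencies. Here each value of $U$ may last only a few steps and never return. Treating the confounder as locally constant then leaves a bias that more data do not remove.

Past and future observations are not valid proxies either, because they remain linked through the observed dynamics. Conditioning on an intermediate observation breaks that link. It also reweights the confounder by an unknown factor, and the factor differs with the value conditioned on. Removing this reweighting is the main task.

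## 3 DECONFOUNDING THROUGH PERSISTENCE

### 3.1 Observable Operators

For a function $f(u,o')$ of the current confounder and the previous observation, define

$$(\mathcal M_of)(u,o')=k(o\mid o',u)\int P(u,du')f(u',o),\qquad \mathcal M=\int \mathcal M_o\,do. \tag{5}$$

The operator $\mathcal M$ advances time by one step, and $\mathcal M_o$ also records the observation $o$. A product of these operators, applied to the constant $1$ and averaged over the initial state, is a joint density of observed variables. The same average is therefore identified for limits of polynomials in $\mathcal M$ and the $\mathcal M_o$, provided their coefficients do not depend on the model. We call such limits *observable*.

### 3.2 The Slow Projection

On functions of $u$ alone, $\mathcal M$ acts as $P$. For a stationary confounder, $P$ retains at least a fraction $2q-1$ of a function's $L^1$ norm. Dependence on the previous observation contracts by the factor $\kappa=(\Gamma-1)/(\Gamma+1)$. Condition (1) says exactly that $\kappa<2q-1$. The limit

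$$\Pi=\lim_{j\to\infty}P^{-j}\mathcal M^j$$

then exists and projects onto functions of the confounder alone (Lemma B.2). Because the two rates are separated, $\Pi$ is also a limit of fixed polynomials in $\mathcal M$ (Lemma B.3). In proximal terms, a fixed linear filter applied to future observations produces, in the limit, the conditional mean of a negative control outcome.

### 3.3 The Virtual Reset

Let $(\mathcal R_of)(u)=f(u,o)$. This operator sets the observed state to $o$ and leaves the confounder untouched, so it is an intervention. Recording $o$ and then projecting gives

$$\Pi\mathcal M_o=N_oP\,\mathcal R_o, \tag{6}$$

where the operator $N_o$ is the reweighting of Section 2.2. The central estimate shows that, whenever (1) holds, $N_o$ differs from multiplication by a positive function by a relative error below one (Lemma B.4). A geometric series then cancels $N_o$, and the intervention $\mathcal R_o$ becomes observable.

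The operator $\mathcal R_{o'}\mathcal M_oP^{-1}\Pi$ is now observable too. It multiplies a function of $u$ by $k(o\mid o',u)$ without advancing the confounder. Repeating it yields every moment of the mechanisms.

### 3.4 Estimator

For finite-valued data with probabilities bounded below, truncating these series gives a fixed function $F$ of a short window of observations. The estimator averages $F$ over windows and trajectories. It fits no latent model and no bridge function.

## 4 THEORETICAL GUARANTEES

Formal statements and proofs appear in Appendices A–E.

**Notation.** $\mathcal C(q,\Gamma)$ is the class of all models of Section 2.1 on a given observation space.

**Finding 1: Above the threshold, proxies are unnecessary.** Under (1), two models in $\mathcal C(q,\Gamma)$ with the same law of $(O_t)_{t\ge0}$ have the same law of $(O_0,k_1,k_2,\dots)$, and so the same causal effects. There is no rank condition and no exceptional set of models.

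**Finding 2: The threshold is sharp.** If $q/(1-q)<\Gamma$, the class for binary treatments and outcomes contains two stationary models with the same observed law and effects of opposite sign. One of them has no confounding at all.

**Finding 3: The error does not grow with the horizon.** Assume (1), stationarity, a finite $\mathcal O$, and $k\ge\eta>0$. From $n$ independent trajectories $(O_0,\dots,O_T)$,

$$\mathbb E\,|\hat\theta_H(\bar a)-\theta_H(\bar a)|\le C\big(e^{-cT}+(nT)^{-c}+n^{-1/2}\big) \tag{7}$$

for every $H$ and $\bar a$. The constants depend only on $(q,\Gamma,\eta,|\mathcal O|)$. The bound covers $H>T$ and treatment sequences that no subject followed. A term exponential in $T$ is unavoidable.

## 5 CONCLUSION

In a time-homogeneous system with a positive transition density, an exogenous confounder can be removed when its odds of staying put exceed the likelihood ratio carried by the previous observation. The condition compares two time scales and does not involve the dimension of the confounder. Open directions include the case of equality in (1), the optimal exponent in (7), and identification without prespecified bounds $(q,\Gamma)$.

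## REFERENCES

G. Alexandrovich, H. Holzmann, and A. Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika*, 103(2), 2016.

E. Allman, C. Matias, and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37(6A), 2009.

Anonymous. Neural proximal causal inference for longitudinal data with unmeasured confounding. Submission to ICLR 2027, 2026.

I. Bica, A. Alaa, and M. van der Schaar. Time series deconfounder: Estimating treatment effects over time in the presence of hidden confounders. In *ICML*, 2020.

V. Chernozhukov, I. Fernández-Val, J. Hahn, and W. Newey. Average and quantile effects in nonseparable panel models. *Econometrica*, 81(2), 2013.

F. Cui, C. Fowler, X. Cai, J.-P. Onnela, J. Baker, and L. Valeri. Proximal causal inference for time series from N-of-1 mobile device data. arXiv:2610.22647, 2026.

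A. D'Amour. On multi-cause approaches to causal inference with unobserved confounding: Two cautionary failure cases and a promising alternative. In *AISTATS*, 2019.

B. Deaner. Proxy controls and panel data. arXiv:1810.00283, 2018.

P. Diaconis and D. Freedman. De Finetti's theorem for Markov chains. *Annals of Probability*, 8(1), 1980.

E. Gassiat, A. Cleynen, and S. Robin. Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing*, 26, 2016.

T. Hatt and S. Feuerriegel. Sequential deconfounding for causal inference with unobserved confounders. In *Conference on Causal Learning and Reasoning*, 2024.

J. Heckman. Heterogeneity and state dependence. In *Studies in Labor Markets*. University of Chicago Press, 1981.

E. Hopf. An inequality for positive linear integral operators. *Journal of Mathematics and Mechanics*, 12, 1963.

Y. Hu and M. Shum. Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics*, 171(1), 2012.

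R. Hulsman, C. Balsells-Rodas, and S. Magliacane. Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231, 2026.

H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 12(6), 2000.

W. Miao, Z. Geng, and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105(4), 2018.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

L. C. G. Rogers and J. Pitman. Markov functions. *Annals of Probability*, 9(4), 1981.

H. Simon and A. Ando. Aggregation of variables in dynamic systems. *Econometrica*, 29(2), 1961.

S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4, 1963.

G. Tennenholtz, S. Mannor, and U. Shalit. Off-policy evaluation in partially observable environments. In *AAAI*, 2020.

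A. Ying, W. Miao, X. Shi, and E. Tchetgen Tchetgen. Proximal causal inference for complex longitudinal studies. *Journal of the Royal Statistical Society Series B*, 85(3), 2023.

---

The appendices contain the assumptions (A), the operator lemmas (B), identification (C), non-identification (D), estimation (E), related work (F), and limitations (G).

## A ASSUMPTIONS AND NOTATION

### A.1 Core Assumptions

Let $\mathcal O=\mathcal X\times\mathcal A\times\mathcal Y$ be a product of compact metric spaces with $\mathcal Y\subseteq[0,1]$. Each factor carries a fixed finite measure of full support, which is counting measure if the factor is finite. Densities and the symbols $dx,dy,do$ refer to these measures.

**Assumption A.1 (Exogenous, time-homogeneous dynamics).** $U_t$ takes values in a standard Borel space, which may vary between models, and (2) holds.

**Assumption A.2 (Latent randomization).** Factor $k$ into the conditional densities of $X_t$, $A_t$, and $Y_t$, in that order. An intervention replaces the factor for $A_t$. It leaves the other factors, $P$, and the initial law unchanged, so that (4) holds.

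**Assumption A.3 (Positivity and regularity).** $k$ is jointly measurable, bounded, strictly positive, and continuous in $(o,o')$ for each $u$.

**Assumption A.4 (Persistence and memory).** The bounds (3) hold for all $u,o,o',o''$, where $q\in(0,1)$ and $\Gamma\ge1$.

These assumptions define $\mathcal C(q,\Gamma)$. Stationarity is not assumed.

### A.2 Function Spaces

Suppose (1) holds. By enlarging $\Gamma$ slightly we may assume $\Gamma>1$. Fix $b$ with $1-q<b<q/\Gamma$, and set

$$p=q+b,\qquad \rho=q-b,\qquad \kappa=\frac{\Gamma-1}{\Gamma+1},\qquad \beta=\frac{\kappa p}{\rho}.$$

The inequality $b\Gamma<q$ is equivalent to $\kappa p<\rho$, so $\beta<1$. These constants are common to the class.

Given a model, write $P=qI+(1-q)J$ with $J$ a Markov kernel. Let $\mu$ be the law of $U_1$, put $\zeta=(1-q)/b<1$, and define the probability measure $\nu=(1-\zeta)\sum_{j\ge0}\zeta^j\mu J^j$. Then

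$$(1-q)\,\nu J\le b\,\nu,\qquad \mu\le\nu/(1-\zeta). \tag{8}$$

Let $\mathcal B=L^1(\nu;C(\mathcal O))$ be the real Banach space with norm $\|f\|=\int\max_o|f(u,o)|\,\nu(du)$. The functions of $u$ alone form a closed subspace $\mathcal S=L^1(\nu)$. The kernel $P$ acts on the first argument, and (5) defines bounded operators on $\mathcal B$. Eqs. (3), (5), and (8) give three properties.

- **(P1)** $\|P-qI\|\le b$. Hence $\|P\|\le p$, and $P^{-1}=q^{-1}\sum_{j\ge0}(I-P/q)^j$ has norm at most $1/\rho$ and preserves $\mathcal S$.
- **(P2)** $\mathcal Mg=Pg$ for $g\in\mathcal S$.
- **(P3)** If $f\ge0$, then $\max_{o'}\mathcal Mf(u,o')\le\Gamma\min_{o'}\mathcal Mf(u,o')$ for $\nu$-almost every $u$.

The *midrange* and *radius* of $f\in\mathcal B$ are the elements of $\mathcal S$ given by

$$m(f)=\tfrac12(\max_of+\min_of),\qquad r(f)=\tfrac12(\max_of-\min_of).$$

They satisfy $\|f-m(f)\|=\|r(f)\|$ and $\|f\|=\|m(f)\|+\|r(f)\|$.

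## B THE SLOW PROJECTION AND THE VIRTUAL RESET

Lemmas B.1–B.3 use only (P1)–(P3) and $\beta<1$. The first refines the usual contraction of oscillations: any movement of the midrange reduces the radius that remains.

**Lemma B.1 (Budget inequality).** *For $f\in\mathcal B$, almost everywhere,*

$$r(\mathcal Mf)+\kappa\,|m(\mathcal Mf)-Pm(f)|\le\kappa\,Pr(f).$$

*Proof.* Write $r'=r(\mathcal Mf)$ and $\Delta=m(\mathcal Mf)-Pm(f)$. The two functions $r(f)\pm(f-m(f))$ are nonnegative. By (P2), their images under $\mathcal M$ have midranges $Pr(f)\pm\Delta$ and radius $r'$. By (P3),

$$Pr(f)\pm\Delta+r'\le\Gamma\,\big(Pr(f)\pm\Delta-r'\big).$$

This rearranges to $r'\le\kappa(Pr(f)\pm\Delta)$ for both signs. □

**Lemma B.2 (Slow projection).** *The limit $\Pi f=\lim_jP^{-j}\mathcal M^jf$ exists for every $f\in\mathcal B$. It defines a linear projection onto $\mathcal S$ with $\|\Pi\|\le p/\rho$ and $\Pi\mathcal M=\mathcal M\Pi=P\Pi$. Moreover,*

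$$\|\Pi f-m(f)\|\le\frac p\rho\,\|r(f)\|, \tag{9}$$

$$\|\mathcal M^j(I-\Pi)\|\le(1+p/\rho)(\kappa p)^j. \tag{10}$$

*Proof.* **Step 1: One step.** Put $f_j=\mathcal M^jf$, $m_j=m(f_j)$, and $\delta_j=\|r(f_j)\|$. Integrating Lemma B.1 gives

$$\delta_{j+1}+\kappa\|m_{j+1}-Pm_j\|\le\kappa p\,\delta_j.$$

Thus $\delta_j\le(\kappa p)^j\delta_0$. Since $1/\kappa>p/\rho$, we also get $\|m_{j+1}-Pm_j\|\le p(\delta_j-\delta_{j+1}/\rho)$.

**Step 2: Telescoping.** By (P1),

$$\|P^{-(j+1)}m_{j+1}-P^{-j}m_j\|\le\frac p\rho\Big(\frac{\delta_j}{\rho^j}-\frac{\delta_{j+1}}{\rho^{j+1}}\Big).$$

The right side sums to at most $(p/\rho)\delta_0$. So $P^{-j}m_j$ converges in $\mathcal S$ to a point within that distance of $m_0$. Also $\|P^{-j}(f_j-m_j)\|\le\beta^j\delta_0\to0$. This proves existence and (9), and (9) gives the norm bound.

**Step 3: Remaining properties.** Linearity and $\Pi\mathcal M=P\Pi$ follow from the limit formula. By (P2), $\Pi$ fixes $\mathcal S$ and $\mathcal M\Pi=P\Pi$. Finally, $\mathcal M^j(I-\Pi)f=(f_j-m_j)-(\Pi f_j-m_j)$. By (9) this has norm at most $(1+p/\rho)\delta_j$, which proves (10). □

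We use the Bernstein–Walsh theorem in the following form (Ransford, 1995, Section 6.3). Let $K\subset\mathbb C$ be compact with connected complement, and let $g$ be holomorphic on a neighborhood of $K$. Then the uniform distance on $K$ from $g$ to the polynomials of degree at most $N$ is $O(\vartheta^N)$ for some $\vartheta<1$.

**Lemma B.3 (A fixed filter).** *There are real polynomials $\phi_j$, $j\ge1$, and a constant $C$, depending only on $(q,b,\Gamma)$, with the following properties. The degree of $\phi_j$ is at most $Cj$, its coefficients are bounded by $C^j$, and $\|\phi_j(\mathcal M)-\Pi\|\le C2^{-j}$.*

*Proof.* Since $\kappa p+b<q$, we can choose $R_0>\kappa p$ and $R_1>b$ with $R_0+R_1<q$. The discs $|z|\le R_0$ and $|z-q|\le R_1$ are disjoint. Bernstein–Walsh gives $\phi_j$ of degree $O(j)$ with $|\phi_j|\le2^{-j}$ on the first disc and $|\phi_j-1|\le2^{-j}$ on the second. Taking real parts of the coefficients preserves both bounds, since the discs are symmetric about the real axis.

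By Cauchy's estimates, the $i$-th Taylor coefficient of $\phi_j$ at $0$ is at most $2^{-j}R_0^{-i}$ in absolute value. That of $\phi_j-1$ at $q$ is at most $2^{-j}R_1^{-i}$. The first estimate gives the coefficient bound. Now write

$$\phi_j(\mathcal M)-\Pi=\phi_j(\mathcal M)(I-\Pi)+(\phi_j(P)-I)\Pi.$$

By (10) and (P1), the norm is at most

$$2^{-j}(1+p/\rho)\sum_{i\ge0}\big[(\kappa p/R_0)^i+(b/R_1)^i\big].\qquad\square$$

For $o\in\mathcal O$, define $N_o:\mathcal S\to\mathcal S$ by letting $N_og$ be the image under $\Pi$ of $(u,o')\mapsto k(o\mid o',u)g(u)$. Eq. (6) follows directly from (5).

**Lemma B.4 (Cancelling the reweighting).** *Let $\bar k\ge\sup k$. Then $(I-N_o/\bar k)^jg\to0$ for every $g\in\mathcal S$. If also $k\ge\eta$, then $\|I-N_o/\bar k\|\le1-(1-\beta)\eta/\bar k$.*

*Proof.* **Step 1: Relative error.** Let $s(u)\in(0,1]$ be the midrange of $k(o\mid o',u)/\bar k$ over $o'$. By (3), the corresponding radius is at most $\kappa s(u)$. So $k(o\mid\cdot,\cdot)g/\bar k$ has midrange $sg$ and radius at most $\kappa s|g|$. By (9),

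$$\|N_og/\bar k-sg\|\le\beta\|sg\|.$$

In $L^1$ we have $\|(1-s)g\|=\|g\|-\|sg\|$. Therefore

$$\|(I-N_o/\bar k)g\|\le\|g\|-(1-\beta)\|sg\|. \tag{11}$$

This proves the second claim.

**Step 2: Convergence.** Let $g_j=(I-N_o/\bar k)^jg$ and $e_j=N_og_j/\bar k-sg_j$. By (11), $\sum_j\|sg_j\|<\infty$, so $\sum_j\|e_j\|<\infty$. Unrolling $g_{j+1}=(1-s)g_j-e_j$ gives

$$g_j=(1-s)^jg-\sum_{i<j}(1-s)^{j-1-i}e_i.$$

Since $s>0$, each term tends to zero in norm by dominated convergence. The $i$-th summand has norm at most $\|e_i\|$, so the whole sum tends to zero. □

## C IDENTIFICATION ABOVE THE THRESHOLD

**Theorem C.1 (Identification without proxies).** *Let $q/(1-q)>\Gamma$. If two models in $\mathcal C(q,\Gamma)$ induce the same law of $(O_t)_{t\ge0}$, they induce the same law of $(O_0,k_1,k_2,\dots)$ on $\mathcal O\times C(\mathcal O^2)^{\mathbb N}$. In particular, they have the same $\theta_H(\bar a)$ for all $H$ and $\bar a$.*

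**Theorem C.2 (Any finite memory).** *Let $\mathcal O$ be finite, $d\ge1$, and $\eta\in(0,1)$. Modify (2) and (4) so that $k$ depends on the last $d$ observations, with an observed initial block $Z_0\in\mathcal O^d$ in place of $O_0$. There is $q_0(d,\eta)<1$ such that the conclusion of Theorem C.1 holds among all such models with $k\ge\eta$ and $P(u,\{u\})\ge q_0$.*

### C.1 Proof of Theorem C.1

**Step 1: Products are identified.** For $\chi\in C(\mathcal O)$, put $\Lambda_\chi f=\mathbb E[\chi(O_0)f(U_1,O_0)]$. By (8), this is a bounded functional on $\mathcal B$.

Consider a product $B_1\cdots B_\ell$ in which $B_t=\mathcal M_{o_t}$ for $t$ in a set $\mathcal I$ and $B_t=\mathcal M$ otherwise. By (2), the function $(o_t)_{t\in\mathcal I}\mapsto\Lambda_\chi(B_1\cdots B_\ell1)$ is a density of the signed measure $\mathbb E[\chi(O_0)\mathbf 1\{(O_t)_{t\in\mathcal I}\in\cdot\}]$.

The map $o\mapsto\mathcal M_o$ is uniformly bounded. It is strongly continuous by compactness of $\mathcal O$, Assumption A.3, and dominated convergence. So this density is continuous. The reference measure has full support, so the densities of the two models agree at every point.

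**Step 2: The observable algebra.** Let each operator act on both models at once, on the direct sum of their spaces $\mathcal B$. Let $\mathfrak A$ be the closure, in the strong operator topology, of the unital algebra generated by $\mathcal M$ and the $\mathcal M_o$. Multiplication is separately continuous in this topology, so $\mathfrak A$ is an algebra. By Step 1, linearity, and continuity, $\Lambda_\chi(B1)$ agrees between the models for every $B\in\mathfrak A$.

**Step 3: The reset is observable.** Let $\bar k$ bound both densities. Lemma B.3 gives $\Pi\in\mathfrak A$, and so $P\Pi=\mathcal M\Pi\in\mathfrak A$. The following identities hold in both models, and each places its left side in $\mathfrak A$:

$$
\begin{aligned}
P^{-1}\Pi&=q^{-1}\sum_{j\ge0}(\Pi-P\Pi/q)^j\,\Pi,\\
N_o\Pi&=\Pi\mathcal M_o\,(P^{-1}\Pi),\\
P\mathcal R_o&=\bar k^{-1}\sum_{j\ge0}(\Pi-N_o\Pi/\bar k)^j\,\Pi\mathcal M_o,\\
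\mathcal R_o&=(P^{-1}\Pi)(P\mathcal R_o),\\
D_{o|o'}\Pi&=\mathcal R_{o'}\mathcal M_o\,(P^{-1}\Pi).
\end{aligned}\tag{12}
$$

Here $D_{o|o'}$ is multiplication by $k(o\mid o',u)$ on $\mathcal S$. The first line is (P1), and the second follows from (6). By (6), the first $j$ terms of the third line sum to $[I-(I-N_o/\bar k)^j]P\mathcal R_o$. This converges strongly to $P\mathcal R_o$ by Lemma B.4. The last two lines follow from the definitions.

**Step 4: Moments.** Let $G_1,\dots,G_H$ be finite products of functions $u\mapsto k(o\mid o',u)$, viewed as multiplication operators. By Step 3, $G_1PG_2\cdots PG_H\Pi\in\mathfrak A$. Hence the two models agree on

$$\Lambda_\chi(G_1PG_2\cdots PG_H1)=\mathbb E\Big[\chi(O_0)\prod_{t=1}^HG_t(U_t)\Big].$$

The variables $k_t(o\mid o')$ lie in $[0,\bar k]$. By the Stone–Weierstrass theorem, these moments determine the joint law of $O_0$ and any finite collection of them. Point evaluations generate the Borel $\sigma$-field of $C(\mathcal O^2)$, so the laws of $(O_0,k_1,k_2,\dots)$ agree. Eq. (4) is the expectation of a fixed bounded measurable function of this sequence. □

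### C.2 Proof of Theorem C.2

**Step 1: Projection.** Take $q$ near one and $b=2(1-q)$, and define $\nu$ as before. Functions now depend on $(u,z)$ with $z\in\mathcal O^d$. Set $\mathcal M_of(u,z)=k(o\mid z,u)(Pf)(u,z\cdot o)$, where $z\cdot o$ appends $o$ and drops the oldest entry. For $z=(o_1,\dots,o_d)$, let $\mathcal M_z=\mathcal M_{o_1}\cdots\mathcal M_{o_d}$. Then

$$\mathcal M_zf(u,z')=\mathbb E\big[K(z\mid z';U_1,\dots,U_d)\,f(U_{d+1},z)\mid U_1=u\big],$$

where $K\in[\eta^d,1]$ is the $d$-step transition probability given the confounder path.

The pair $(\mathcal M^d,P^d)$ therefore satisfies (P1)–(P3) with $\tilde q=q^d$, $\tilde b=(q+b)^d-q^d$, and $\tilde\Gamma=\eta^{-d}$. Mark the derived constants with tildes. As $q\to1$, we have $\tilde b\to0$, $\tilde p,\tilde\rho\to1$, and $\tilde\beta\to\tilde\kappa<1$. For $q$ near one, Lemmas B.2 and B.3 give an observable projection $\Pi$ onto $\mathcal S$. As before, $P\Pi=\mathcal M\Pi$ and $P^{-1}\Pi$ are observable.

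**Step 2: Reset.** Let $K_z$ map $g\in\mathcal S$ to the function $K(z\mid z';u,\dots,u)g(u)$. Write $\mathcal M_z=(K_zP^d+L_z)\mathcal R_z$ with $L_z:\mathcal S\to\mathcal B$. Paths without a jump contribute nothing to $L_z$. So $|L_zg|\le(P^d-q^dI)|g|$ and $\|L_z\|\le\tilde b$.

Thus $\Pi\mathcal M_z=N_zP^d\mathcal R_z$ with $N_z=\Pi K_z+\Pi L_zP^{-d}$. The argument for (11), applied to $\Pi K_z$, gives

$$\|I-N_z\|\le1-(1-\tilde\beta)\eta^d+\tilde p\,\tilde b/\tilde\rho^2.$$

This is below one for some $q=q_0(d,\eta)<1$. Lines two to four of (12), with $P^d$, $\mathcal M_z$, and $\bar k=1$, show that $\mathcal R_z$ is observable. So is $D_{o|z}\Pi=\mathcal R_z\mathcal M_oP^{-1}\Pi$. Steps 1, 2, and 4 of the previous proof apply with $Z_0$ in place of $O_0$. □

## D NON-IDENTIFICATION

The examples have no covariates and binary $A$ and $Y$. For $y_0\in(0,1)$, define a law on pairs $o=(a,y)$ by

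$$w(1,1)=\tfrac12,\quad w(1,0)=\tfrac14,\quad w(0,1)=\tfrac{y_0}4,\quad w(0,0)=\tfrac{1-y_0}4.$$

Let $v(1,1)=1$ and $v(o)=-1$ otherwise, so that $\sum_ow(o)v(o)=0$. Abbreviate $v=v(o)$ and $v'=v(o')$.

**Theorem D.1 (Sharpness).** *Let $q/(1-q)<\Gamma$. There are two stationary models in $\mathcal C(q,\Gamma)$ with the same law of $(O_t)_{t\ge0}$ such that, for every $H\ge2$, the effect $\theta_H(0,\dots,0,1)-\theta_H(0,\dots,0,0)$ is positive in one and negative in the other.*

*Proof.* **Step 1: Construction.** The hypothesis says $2q-1<\kappa=(\Gamma-1)/(\Gamma+1)$. If $\Gamma>1$, choose $\lambda\ne1/3$ with $\max(0,2q-1)<\lambda<\kappa$. If $\Gamma=1$, take $\lambda=0$. Let $U_t\in\{-1,1\}$ keep its value with probability $(1+\lambda)/2\ge q$. For $\epsilon\in[0,1)$, set

$$k_\epsilon(o\mid o',u)=w(o)\frac{(1+\lambda vv')(1+\epsilon uv)}{1+\lambda\epsilon uv'},\qquad \Pr(O_0=o',U_1=u)=w(o')\frac{1+\lambda\epsilon uv'}2.$$

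The kernel sums to one because $\sum wv=0$ and $v^2=1$. Its likelihood ratio in $o'$ is at most $\frac{1+\lambda}{1-\lambda}\cdot\frac{1+\lambda\epsilon}{1-\lambda\epsilon}$. This is at most $\Gamma$ for small $\epsilon$, whatever the value of $y_0$.

**Step 2: The observed law does not depend on $\epsilon$.** Suppose $\Pr(U_t=u\mid\bar O_{t-1})=(1+\lambda\epsilon uv')/2$ with $v'=v(O_{t-1})$, as holds at $t=1$. Then

$$\Pr(U_t=u,O_t=o\mid\bar O_{t-1})=w(o)(1+\lambda vv')\,\frac{1+\epsilon uv}2.$$

So $O_t$ has conditional law $w(o)(1+\lambda vv')$, and $\mathbb E[U_{t+1}\mid\bar O_t]=\lambda\epsilon v(O_t)$. This closes the induction. The observed process is a Markov chain whose kernel does not involve $\epsilon$. Its initial law $w$ is invariant, so $(U_{t+1},O_t)$ is stationary.

**Step 3: The effect depends on $\epsilon$.** Under $(0,\dots,0,1)$ we have $v(O_{H-1})=-1$, and $U_H$ is uniform. The log-odds of $Y_H=1$ given $U_H=u$ are $z+u\delta$, where

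$$z=\log\frac{2(1-\lambda)}{1+\lambda}\ne0,\qquad \delta=\log\frac{1+\epsilon}{1-\epsilon}.$$

Averaging over $u$ gives

$$\theta_H(0,\dots,0,1)=\frac12+\frac{\sinh z}{2(\cosh z+\cosh\delta)}.$$

The values at $\epsilon=0$ and at a small $\epsilon>0$ differ, and neither involves $y_0$. In both models $\theta_H(0,\dots,0)=y_0$. Choose $y_0$ strictly between the two values. □

**Proposition D.2 (Exogeneity is needed).** *Suppose the transition of $U_t$ may depend on $O_t$. Then $\theta_1(1)$ is unidentified for every $q<1$, even with $\Gamma=1$.*

*Proof.* Let $U_t\in\{-x,x\}$, with $U_1$ uniform and independent of $O_0\sim w$. Fix $\lambda\in(0,1)$ with $(1+\lambda)/2>q$. Set

$$k(o\mid u)=w(o)(1+uv),\qquad \mathbb E[U_{t+1}\mid U_t=u,O_t=o]=\lambda\,\frac{u+v/4}{1+uv}.$$

At $x=1/2$ this mean equals $\lambda u$. By continuity, for $x$ near $1/2$ it defines a transition with staying probability above $q$.

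Put $M_t=\mathbb E[U_t\mid\bar O_{t-1}]$. Then $O_t$ has conditional law $w(o)(1+M_tv)$. Bayes' rule gives $M_1=0$ and $M_{t+1}=\lambda(M_t+v/4)/(1+M_tv)$ with $v=v(O_t)$. Thus the observed law does not depend on $x$. However,

$$\theta_1(1)=2-4\,\mathbb E\frac1{3+U_1}=2-\frac{12}{9-x^2}.\qquad\square$$

## E ESTIMATION UNIFORMLY IN THE HORIZON

Throughout this appendix, $\mathcal O$ is finite and (1) holds. Let $\mathcal C_\eta$ be the subclass of $\mathcal C(q,\Gamma)$ with $k\ge\eta>0$. Constants depend only on $(q,\Gamma,\eta,|\mathcal O|)$. A model is *stationary* if the chain $(U_{t+1},O_t)_{t\ge0}$ is.

**Theorem E.1 (Error bound).** *For all $n,T,H\ge1$ and $\bar a\in\mathcal A^H$, there is an estimator that satisfies (7) in every stationary model of $\mathcal C_\eta$.*

The estimator is built from the following statistic.

**Proposition E.2 (A universal statistic).** *There is an integer $C_1\ge2$ with the following property. For all $1\le h\le j$ and $\bar a\in\mathcal A^h$, there is a function $F:\mathcal O^{C_1j+1}\to[-C_1^j,C_1^j]$ such that*

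$$|\mathbb E\,F(O_0,\dots,O_{C_1j})-\theta_h(\bar a)|\le C_12^{-j}$$

*in every model of $\mathcal C_\eta$, stationary or not.*

### E.1 Proof of Proposition E.2

Let $E_o$ be multiplication by $\mathbf 1\{o'=o\}$, so that $\mathcal M_o=\mathcal ME_o$. The *cost* of a noncommutative polynomial in $\mathcal M$ and the $E_o$ is the sum over its monomials of $|\text{coefficient}|\cdot2^{\text{length}}$. Cost is subadditive and submultiplicative.

Consider an operator $B$ defined in every model of $\mathcal C_\eta$. Call it *regular* if, for some $C$ and all $i\ge1$, a single polynomial of cost at most $C^i$ is within $2^{-i}$ of $B$ in every model.

**Lemma E.3 (Closure).** *(a) Given finitely many regular operators, there is $C$ such that every product of $j$ of them, with repetition allowed, is uniformly within $2^{-i}$ of a polynomial of cost at most $C^{i+j}$.*

*(b) Linear combinations and products of regular operators are regular. So is $\sum_{j\ge0}B^j$, if $B$ is regular and $\|B^j\|\le C\vartheta^j$ uniformly for some $\vartheta<1$.*

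*Proof.* (a) Taking differences of successive approximants, write each operator as $\sum_{l\ge0}\Delta_l$. Here $\Delta_l$ is a polynomial with norm at most $C_02^{-l}$ and cost at most $C_0^{l+1}$, for some $C_0\ge1$. Expand the product and keep the terms with $l_1+\dots+l_j\le L$. The discarded terms have total norm at most

$$C_0^j\,2^{-L/2}\Big(\sum_{l\ge0}2^{-l/2}\Big)^j\le(4C_0)^j2^{-L/2}.$$

At most $2^{L+j}$ terms are kept, and each costs at most $C_0^{L+j}$. Take $L=\lceil2i+2j\log_2(4C_0)\rceil$.

(b) Linear combinations are immediate, and products follow from (a). For the series, keep $O(i)$ terms, so that the tail is at most $2^{-i-1}$. By (a), approximate the $j$-th term within $2^{-i-j-2}$. The total cost is $e^{O(i)}$. □

**Step 1: The intervened dynamics are regular.** By Lemma B.3, $\Pi$ is regular. Take $\bar k=1$. By (P1) and Lemma B.4, both series in (12) converge geometrically, uniformly over $\mathcal C_\eta$. So every operator in (12) is regular.

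Let $D_{x,a|o'}=\sum_yD_{(x,a,y)|o'}$ and $D_{x|o'}=\sum_aD_{x,a|o'}$. Since $\|I-D_{x,a|o'}\|\le1-\eta$, the operator

$$D_{x,a|o'}^{-1}\Pi=\sum_{j\ge0}(\Pi-D_{x,a|o'}\Pi)^j\,\Pi$$

is regular. The one-step operator under the intervention $A=a$ is

$$\mathcal M^{[a]}=\sum_{o',x,y}E_{o'}\,D_{(x,a,y)|o'}\,D_{x|o'}\,D_{x,a|o'}^{-1}\,P\mathcal R_{(x,a,y)}.$$

Each factor $D$ here acts on an element of $\mathcal S$ and may be replaced by $D\Pi$. Hence $\mathcal M^{[a]}$ is regular.

**Step 2: A polynomial for the target.** Let $E_Y=\sum_oy(o)E_o$, where $y(o)$ is the outcome coordinate. Write $\Lambda$ for $\Lambda_\chi$ with $\chi=1$. Eq. (4) reads

$$\theta_h(\bar a)=\Lambda\big(\mathcal M^{[a_1]}\cdots\mathcal M^{[a_h]}E_Y1\big).$$

By Lemma E.3(a) and (8), some polynomial $B$ of cost at most $C^j$ satisfies $|\Lambda(B1)-\theta_h(\bar a)|\le2^{-j}/(1-\zeta)$ throughout $\mathcal C_\eta$.

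**Step 3: From polynomials to statistics.** For a monomial $W$ of length at most $\ell$, the number $\Lambda(W1)$ is the probability of a fixed event determined by $O_0,\dots,O_\ell$. Indeed, each $\mathcal M$ advances time, and each $E_o$ requires the latest observation to equal $o$.

Delete from $B$ the monomials longer than $\ell=C_1j$. This changes $\Lambda(B1)$ by at most $C^j2^{-\ell}$, which is at most $2^{-j}$ for large $C_1$. Replace each remaining monomial by the indicator of its event, and call the result $F$. Then $|F|\le C^j$, and the claim holds for $C_1$ large enough. □

### E.2 Proof of Theorem E.1

**Step 1: Only recent treatments matter.** Fix $j\ge1$ with $\ell=C_1j\le T$. Let $h=\min(H,j)$, and let $\bar a'$ consist of the last $h$ entries of $\bar a$. We claim

$$|\theta_H(\bar a)-\theta_h(\bar a')|\le(1-\eta)^j.$$

This is trivial if $H\le j$. Otherwise, fix the confounder path. From any state, the intervened chain reaches each point of $\mathcal X\times\{a_t\}\times\mathcal Y$ with probability at least $\eta$. By coupling, the mean outcome after $j$ steps varies by at most $(1-\eta)^j$ over starting states. Since $U$ is stationary, both targets lie between the expected minimum and the expected maximum of this mean.

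**Step 2: Averaging.** Take $F$ from Proposition E.2 for $\bar a'$. Let $F_i=F(O_{i\ell},\dots,O_{(i+1)\ell})$ for $0\le i<N=\lfloor T/\ell\rfloor$. Define $\hat\theta_H(\bar a)$ as the average of the $F_i$ over all windows and trajectories.

Let $\mathcal G_i=\sigma(\bar U_{i\ell+1},\bar O_{i\ell})$. Let $V(u,o)\in[0,1]$ be the value of $\theta_h(\bar a')$ when the initial state is $(u,o)$. Proposition E.2, applied to point-mass initial laws, gives

$$|\mathbb E[F_i\mid\mathcal G_i]-V(U_{i\ell+1},O_{i\ell})|\le C_12^{-j}.$$

The within-trajectory averages of $V$ are independent and lie in $[0,1]$. By stationarity they have mean $\theta_h(\bar a')$. The variables $F_i-\mathbb E[F_i\mid\mathcal G_i]$ are martingale differences with variance at most $C_1^{2j}$. Hence

$$\mathbb E|\hat\theta_H(\bar a)-\theta_H(\bar a)|\le(1-\eta)^j+C_12^{-j}+\frac{C_1^j}{\sqrt{nN}}+\frac1{2\sqrt n}.$$

**Step 3: Choice of window.** Since $N\ge T/(2\ell)$, the third term is at most $C_2^j/\sqrt{nT}$ with $C_2=2C_1^2$. Choose

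$$j=\min\Big\{\Big\lfloor \frac T{C_1}\Big\rfloor,\ \Big\lfloor\frac{\log(nT)}{4\log C_2}\Big\rfloor\Big\}.$$

If $j\ge1$, the third term is at most $(nT)^{-1/4}$, and the first two are $O(e^{-cT}+(nT)^{-c})$. If $j=0$, then $T$ is bounded by a constant, and the estimate $1/2$ satisfies (7) for $C$ large enough. □

### E.3 The Trajectory Length Is Optimal

**Proposition E.4 (Lower bound).** *Let $A$ and $Y$ be binary, with no covariates, and let $\eta\le1/16$. For all $n,T,H$, every estimator of $\theta_H(1,\dots,1)$ has expected absolute error at least $39^{-(T+2)}$ in some stationary model of $\mathcal C_\eta$.*

*Proof.* Use $w$ and $v$ from Appendix D with $y_0=1/2$. Let $U\in[0,1/2]$ be constant in time. Given $U$, let the observations be independent with law $w(o)(1+Uv)$, which is at least $1/16$. The law of $(O_0,\dots,O_T)$ depends only on the first $T+1$ moments of $U$. The target is $2-4\,\mathbb E[1/(3+U)]$.

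Set $N=T+2$ and $u_i=i/(2N)$ for $0\le i\le N$. Give $u_i$ mass $2^{1-N}\binom Ni$, using even $i$ in one model and odd $i$ in the other. The $N$-th finite difference annihilates polynomials of degree below $N$, so the observed laws agree. The targets differ by

$$2^{3-N}\sum_{i=0}^N\frac{(-1)^i\binom Ni}{3+u_i}=2^{3-N}\frac{N!\,(2N)^{-N}}{\prod_{i=0}^N(3+u_i)}\ge\frac{16}7(14e)^{-N}\ge2\cdot39^{-N}.$$

Any estimator errs by at least half this gap in one of the two models. □

## F RELATED WORK

**Proximal causal inference.** Miao et al. (2018) and Ying et al. (2023) identify effects from designated proxies under completeness. Neural-PCI (Anonymous, 2026) studies estimation at general horizons, and its Markov assumption and simulation design prompted our question. Deaner (2018), Tennenholtz et al. (2020), and Cui et al. (2026) develop proximal methods for panels, decision processes, and time series. They retain exclusion restrictions and completeness or rank conditions. Longitudinal PCI allows treatment-dependent confounders and time-varying mechanisms, so neither framework contains the other.

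**Latent Markov models.** Hu & Shum (2012) is the closest earlier work. They treat a joint Markov process with state dependence and a possibly continuous hidden state, and they allow feedback into that state. They need only a few periods, but assume operator invertibility, distinct eigenvalues, and a normalization. With finite-valued observations, invertibility bounds the number of hidden states. Allman et al. (2009), Gassiat et al. (2016), and Alexandrovich et al. (2016) identify finite-state hidden Markov models with conditionally independent observations. The last of these already replaces linear independence of the emission laws by distinctness. Hulsman et al. (2026) treat Markov switching models with exponential-family structure. Theorem C.1 covers arbitrary hidden state spaces together with observed feedback, and uses no rank, distinctness, or parametric condition. We know of no earlier threshold of the form (1).

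**Deconfounders and panel models.** Bica et al. (2020) infer substitute confounders from multiple simultaneous treatments. D'Amour (2019) shows that multi-cause structure alone need not identify effects. Hatt & Feuerriegel (2024) allow one treatment and require a time-invariant confounder. For a time-invariant confounder, Theorem C.1 reduces to the known uniqueness of a mixture of recurrent Markov chains (Diaconis & Freedman, 1980). Chernozhukov et al. (2013) obtain bounds that shrink exponentially in $T$ for panels with fixed heterogeneity.

**Techniques.** The operator representation follows observable operator models (Jaeger, 2000). Separating slow from fast modes goes back at least to Simon & Ando (1961). Lemma B.1 is an oscillation inequality of the type studied by Hopf (1963), with the midrange term retained. The example in Theorem D.1 uses the intertwining of Rogers & Pitman (1981). The truncation in Lemma E.3 is the sparse-product device of Smolyak (1963), and Proposition E.4 is a standard moment-matching argument.

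## G LIMITATIONS

The confounder must be exogenous and must hold its value with positive probability. This excludes the Gaussian AR(1) confounder simulated by Anonymous (2026). It also excludes any confounding component that is redrawn at every step. The mechanism must be time-homogeneous given the confounder, and the bounds $(q,\Gamma)$ must be supplied. Strong observed dependence makes $\Gamma$ large and forces $q$ close to one.

Sharpness is a statement about the class $\mathcal C(q,\Gamma)$, so smaller classes below the threshold may still be identified. We do not claim that the constant in Theorem C.2 is sharp. Exact identification needs unbounded trajectories in general (Proposition E.4). The finite-sample bound covers only finite-valued data. Its exponent is not optimized and may be very small, so Theorem E.1 establishes polynomial sample complexity but does not yet give a practical procedure.
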